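# WHETHER PLAYER-CONVEX CONSTRAINTS GUARANTEE A GENERALIZED NASH EQUILIBRIUM IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which systems of coupled constraints admit a generalized Nash equilibrium for every choice of player-convex costs. The constraints satisfy assumptions used for homotopy methods. They are convex in each player's own variables, each player's active gradients are independent, and the feasible set is bounded and has a strictly feasible point. Strategy sets may be empty away from the feasible set. We prove that no algorithm answers this question, even for two players with four and two variables, one polynomial inequality each, and a connected feasible set. The proof rests on an existence theorem, for a player facing two rival variables, in which the fundamental group replaces the degree. Its condition is necessary and sufficient for an explicit family of ball constraints. With two variables per player, this family contains systems on which every convex game has an equilibrium although every fixed point index vanishes. On these systems, no method that follows feasible points from a fixed start solves all convex games.

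*2020 Mathematics Subject Classification.* Primary: 91A10, 90C33; Secondary: 55M20, 20F10, 65H20.

*Key words and phrases.* Generalized Nash equilibrium problem, homotopy method, fixed point index, fundamental group, undecidability.

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the rivals of a player determine both his cost and the strategies open to him. The model goes back to Debreu [5] and Arrow and Debreu [1], and its applications and algorithms are surveyed in [7]. The basic existence theorems impose conditions on the constraints and then hold for all convex costs.

Debreu's theorem requires continuous strategy maps whose values are nonempty convex subsets of fixed compact convex sets. Rosen's theorem [17] requires a common, jointly convex constraint set. More recently, Jordan and Kamgarpour [13] have treated shared constraints that are only playerwise convex, and Blagojević and Schütte [4] have replaced convexity by topological hypotheses. However, these conditions are only sufficient. Projected solutions [2] remove the self-map hypothesis, but they change the solution concept.

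Homotopy methods offer another route, since a convergence proof is also an existence proof. Xu, Dai and Yu [20] used one on bounded regions under a normal cone condition. Fan, Jiang and Li [8] dropped that condition and allowed unbounded sets. For a bounded region, their theorem asserts that playerwise convexity, playerwise linear independence and a strictly feasible point are enough. This assertion is false (Example 3.1), and it raises the question of what the right hypothesis is. Call a constraint system *solvable* if every convex game on it has an equilibrium. Which of the systems considered in [8] are solvable, and can a homotopy path always find the equilibrium?

The expected answer is a degree condition. For self-maps, robust fixed points are characterized by a nonzero index [16], and there are analogues for finite games [11]. In this paper, we show that the answer for the GNEP is of a different kind.

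1. If one of two players faces two rival variables, the constraints define a loop, and an equilibrium exists whenever this loop is not contractible (Theorem 2.8, under continuity and compactness hypotheses). For a family of ball constraints the condition is also necessary (Theorem 2.9).
2. With two variables per player, the sets of components of the feasible set that can be simultaneously free of equilibria form an arbitrary simplicial complex (Theorem 2.10). In particular, there are solvable systems with all indices zero on which feasible path following from a fixed start fails (Corollary 2.11).
3. Solvability is undecidable, already for two players with four and two variables and a connected feasible set (Theorem 2.12). Hence no algorithmically verifiable condition can repair the theorem of [8] so that it covers exactly the solvable systems.

The constraints in our constructions are neither shared nor jointly convex. One strategy set is empty for some choices of the rival, as [8] permits.

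The closest undecidability result that we know is due to Franek and Krčál [9]. It concerns robust zeros of systems with more unknowns than equations. An equilibrium system is square, and here the obstruction comes from the fact that a best response cannot depend on the player's own variables. The idea that a nonabelian fundamental group can force fixed points invisible to index theory is due to Jiang [12], for self-maps of surfaces. We also borrow picture-hanging words [6], the group constructions of Mihailova and Miller [14, 15], and the realization of groups by knotted surfaces [19]. Unsolvable problems for such knot groups are studied in [10].

Section 2 contains the definitions, the main results and their proofs. Section 3 gives examples, and Section 4 concludes.

## 2. Generalized Nash equilibrium problem and solvable constraint systems

There are $N$ players. Player $i$ chooses $x^i\in\mathbb R^{n_i}$, and we write $x=(x^{-i},x^i)\in\mathbb R^n$. Given $x^{-i}$, he solves

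$$
\min_{x^i}\ u_i(x^{-i},x^i)\quad\text{s.t.}\quad x^i\in X^i(x^{-i})=\{x^i: g^i(x)\le0,\ h^i(x^i)=0\}. \tag{1}
$$

An *equilibrium* solves all $N$ problems at once. We call $(g,h)$ the *constraint system*. A *convex game* on it is a choice of continuous costs $u_i:\mathbb R^n\to\mathbb R$, each convex in $x^i$. Put

$$
C=\{x:g(x)\le0,\ h(x)=0\},\qquad C^0=\{x:g(x)<0,\ h(x)=0\}.
$$

**Assumption 1.**

- (A1) Each $h^i$ is affine. Each $g^i_j$ is smooth, and is convex in $x^i$.
- (A2) For every $x\in C$ and every $i$, the $x^i$-gradients of the components of $h^i$ and of the active components of $g^i$ are linearly independent.
- (A3) $C^0$ is nonempty and $C$ is bounded.

Without equality constraints, Assumption 1 implies the hypotheses of [8] for all smooth convex games, because the coercivity condition there becomes vacuous. The homotopies of [8, 20] contain the equations

$$
\lambda^i_j\,g^i_j(x)=\mu\,\lambda^{(0),i}_j\,g^i_j(x^{(0)}),\qquad 0<\mu\le1, \tag{2}
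$$

with $\lambda^{(0)}>0$ and $g(x^{(0)})<0$. Hence $g(x)<0$ along their paths.

The map $X(x)=\prod_iX^i(x^{-i})$ has continuous selections near $C$, and their fixed points lie in $C$. The *index* of a relatively open and closed set $A\subset C$ is the Brouwer degree of the identity minus such a selection on a small neighbourhood of $A$. By convexity, it does not depend on the selection.

We now introduce the systems used below. Let $N=2$, and write $x\in\mathbb R^k$ and $y\in\mathbb R^2$ for the two strategies. Let $D$ and $B$ be the closed discs of radii $1$ and $4$ about $0\in\mathbb R^2$. For polynomial maps $p:\mathbb R^2\to\mathbb R^k$ and $q:\mathbb R^k\to\mathbb R^2$ and a constant $K>0$, the *ball system* is

$$
\begin{aligned}
\text{player 1:}\quad& g^1(x,y)=|x-p(y)|^2-K(1-|y|^2)\le0,\\
\text{player 2:}\quad& g^2(x,y)=|y-q(x)|^2-1\le0 .
\end{aligned} \tag{3}
$$

Put $Z=q^{-1}(0)$ and $T=q^{-1}(B)$. The pair $(p,q)$ is *admissible* if:

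- (B1) $Z\neq\emptyset$, $T$ is compact, and the Jacobian of $q$ has rank $2$ on $T$;
- (B2) $p(\partial D)\cap T=\emptyset$.

By Ehresmann's theorem, there is then a diffeomorphism $\Theta:Z\times B\to T$ with $q(\Theta(z,v))=v$ and $\Theta(z,0)=z$. Let $Z_1,\dots,Z_r$ be the components of $Z$, and put

$$
T_j=\Theta(Z_j\times B),\qquad C_j=C\cap(T_j\times\mathbb R^2).
$$

For $S\subset\{1,\dots,r\}$, the symbols $Z_S,T_S,C_S$ denote the unions over $j\in S$. Choose $r_0\in(0,1)$ and $\rho>0$ such that

$$
p(y)\notin T\ \text{ for } r_0\le|y|\le1,\qquad T\cup p(D)\subset\{|x|<\rho\}, \tag{4}
$$

and set $K_0=4\rho^2/(1-r_0^2)$.

We quote three known results. A finite group presentation is a *Wirtinger presentation* if each relation has the form $c=wc'w^{-1}$, where $c,c'$ are generators, possibly equal, and $w$ is a word.

**Lemma 2.1.** (Novikov–Boone theorem [18, Chapter 12]). *There is a finitely presented group $\Gamma$ such that the halting problem is many-one reducible to the set of words equal to $1$ in $\Gamma$.*

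**Lemma 2.2.** (Realization theorem [19]; see also [10]). *Suppose that $G$ has a Wirtinger presentation whose generators are all conjugate in $G$. Then $G\cong\pi_1(\mathbb R^4\setminus Z')$ for some smooth closed connected orientable surface $Z'\subset\mathbb R^4$.*

**Lemma 2.3.** (Real algebraic algorithms [3]). *The truth of a first-order sentence about polynomial inequalities over $\mathbb R$ with rational coefficients is decidable. So is the connectedness of a set defined by such inequalities.*

The next lemma shows that the smoothness of the costs plays no role in solvability.

**Lemma 2.4.** *Let Assumption 1 hold. If some convex game has no equilibrium, then some convex game with rational polynomial costs has none.*

*Proof.* At each $x\in C$, some player $i$ has a feasible deviation $\xi$ that lowers his cost. By (A2), his strategy set contains a point at which $g^i<0$. Moving $\xi$ slightly towards that point, we may assume $g^i(x^{-i},\xi)<0$. Then $\xi$ remains feasible and improving at all points of $C$ near $x$. By compactness, finitely many deviations suffice, and the gain is bounded below. Hence there is an integer $R$ such that no costs uniformly close to $u$ on $\{|x|\le R\}$ have an equilibrium.

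Mollify $u_i$, add a small multiple of $|x^i|^2$, and approximate the result in $C^2$ on $\{|x|\le R+2\}$ by a rational polynomial. This polynomial is convex in $x^i$ on that ball. Now add the convex function $(|x|/(R+1))^{2\nu}$. For large $\nu$, the added term is negligible on $\{|x|\le R\}$, and its Hessian dominates that of the polynomial on $\{|x|\ge R+2\}$. □

**Lemma 2.5.** *Let $s_1,\dots,s_d$ be the generators of $\Gamma$. There is a group $G$ as in Lemma 2.2, with elements $t,a_1,\dots,a_d$, such that for every word $w$,*

$$
[t,w(a_1,\dots,a_d)]=1\ \text{ in } G\iff w(s_1,\dots,s_d)=1\ \text{ in }\Gamma .
$$

*Proof.* Let $\Pi$ be the direct product of the free groups on $a_1,\dots,a_d$ and on $b_1,\dots,b_d$. Let $H\subset\Pi$ be generated by the elements $a_ib_i$ and the elements $W(a)$, where $W$ runs over the relators of $\Gamma$. By Mihailova's lemma [14, Section IV.4], $w(a)\in H$ if and only if $w=1$ in $\Gamma$.

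Let $G_0$ be the HNN extension of $\Pi$ by a letter $t$ that commutes with the listed generators of $H$. By Britton's lemma, $[t,w(a)]=1$ in $G_0$ if and only if $w(a)\in H$. Every defining relation of $G_0$ says that a generator commutes with a word, so the presentation is Wirtinger. It remains to embed $G_0$ in a Wirtinger group with conjugate generators.

Rename the generators of $G_0$ as $c_1,\dots,c_L$. They have infinite order, since sending each of them to $1\in\mathbb Z$ defines a homomorphism. In the free product $G_0*\langle\zeta\rangle$, put

$$
e_0=c_1\zeta c_1^{-1},\qquad e_i=\zeta^ic_i\zeta^{-i}\quad(1\le i\le L).
$$

A nonempty product of nonzero powers of the $e_i$, with adjacent indices distinct, has a nonempty normal form. Thus $e_0,\dots,e_L$ freely generate a free group.

Next let

$$
G_1=\langle z,z_0,\dots,z_L\mid z_i=(zz_i)\,z\,(zz_i)^{-1},\ 0\le i\le L\rangle .
$$

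This is the product of $L+1$ trefoil groups amalgamated along $\langle z\rangle$. No nonzero power of $z_i$ lies in $\langle z\rangle$, as is seen from the representation of the trefoil group

$$
z_i\mapsto\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad z\mapsto\begin{pmatrix}1&0\\-1&1\end{pmatrix}. \tag{5}
$$

By the normal form theorem for amalgams, $z_0,\dots,z_L$ also freely generate a free group.

Let $G$ be the product of $G_0*\langle\zeta\rangle$ and $G_1$ amalgamated by $z_i=e_i$ for $0\le i\le L$. Then $G_0$ embeds in $G$. The new relations are Wirtinger relations, and every generator is conjugate to $z$. □

**Lemma 2.6.** *Let $k\ge3$, and let $Z'\subset\mathbb R^k$ be a nonempty smooth closed orientable submanifold of codimension $2$. There is a rational polynomial map $Q:\mathbb R^k\to\mathbb R^2$ whose zero set is ambient isotopic to $Z'$, such that $q=cQ$ satisfies (B1) for all large $c$. As $c\to\infty$, the set $T$ shrinks to $Q^{-1}(0)$.*

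*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The manifold $Z'$ bounds a compact orientable Seifert hypersurface $V$. Extend $V$ slightly to an open hypersurface in which $V=\{\psi\le0\}$, with $0$ a regular value of $\psi$. Let $\tau$ be the normal coordinate in a tubular neighbourhood. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in that neighbourhood and equal to $1$ near $V$. Put

$$
\gamma=1-\chi+\chi\,(\psi+\mathrm i\tau).
$$

A zero of $\gamma$ has $\tau=0$ and $\psi\le0$, so it lies in $V$, where $\chi=1$. Hence $\gamma^{-1}(0)=Z'$, and $0$ is a regular value. Moreover, $\gamma=1$ on $\{|x|\ge R\}$ for some integer $R$.

Let $P$ be a rational polynomial map that is $C^1$-close to $\gamma$ on $\{|x|\le R+2\}$, and put $Q=P+(|x|/(R+1))^{2\nu}$. For large $\nu$, the map $Q$ is $C^1$-close to $\gamma$ on $\{|x|\le R\}$, and $\operatorname{Re}Q\ge1/2$ on $\{|x|\ge R\}$. So every convex combination of $\gamma$ and $Q$ has $0$ as a regular value and has its zeros in $\{|x|<R\}$. The zero sets are therefore ambient isotopic. The remaining claims follow by compactness. □

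**Lemma 2.7.** *Let $(p,q)$ be admissible and $K\ge K_0$.*

1. *System (3) satisfies Assumption 1, and $|y|<1$ on $C$.*
2. *$C$ is the disjoint union of the nonempty compact sets $C_1,\dots,C_r$. For all sufficiently large $K$, each $C_j$ is connected.*
3. *The index of $C$ is the winding number of $q\circ p|_{\partial D}$ about $0$.*

*Proof.* On $C$ we have $|y|\le1$ and $|q(x)|\le2$, so $x\in T$. Thus $C$ is compact and is the union of the $C_j$. If $|y|=1$, the first constraint forces $x=p(y)\notin T$. Hence $|y|<1$ on $C$. Both balls in (3) therefore have positive radius at points of $C$, which gives (A2). For $z\in Z_j$ we have $|z-p(0)|^2<4\rho^2\le K$, so $(z,0)\in C^0\cap C_j$. Condition (A1) is clear.

Write $v=q(x)-y$ and $x=\Theta(z,y+v)$. In these coordinates, $C_j$ is the subset of $Z_j\times D\times D$ given by

$$
|y|^2+K^{-1}|\Theta(z,y+v)-p(y)|^2\le1 .
$$

For large $K$, the left side is less than $1$ when $|y|\le1/2$, and it increases along rays in $y$ when $1/2\le|y|\le1$. So $C_j$ deformation retracts onto $Z_j\times D\times\{0\}$ and is connected.

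The centres $(p(y),q(x))$ form a selection of $X$ for $|y|<1$. The index of $C$ is thus the degree of $(x-p(y),\,y-q(x))$ on $\{|x|<\rho,\ |y|<1\}$. First deform $q(x)$ through $q((1-s)x+sp(y))$ to $q(p(y))$. Then shrink $p(y)$ to $0$ in the first component. No zero meets the boundary during either deformation, so the index is the degree of $y-q(p(y))$ on the unit disc. Since $|q\circ p|>4$ on $\partial D$, this is the stated winding number. □

We now give the existence theorem. It applies to any two-player system with $n_2=2$, and is not restricted to (3). Suppose that $X^1$ is continuous on $D$, that $X^2$ is continuous on $X^1(D)$, and that both have nonempty compact convex values there. Let $A\subset C$ be closed, with $|y|<1$ on $A$. Define

$$
E_A=\{(x,y,y'):y\in D,\ x\in X^1(y),\ y'\in X^2(x)\}\setminus\{(x,y,y):(x,y)\in A\}.
$$

For continuous selections $f$ of $X^1$ and $\varphi$ of $X^2$, put

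$$
\sigma(y)=\big(f(y),\,y,\,\varphi(f(y))\big),\qquad y\in D .
$$

The restriction of $\sigma$ to $\partial D$ is a loop in $E_A$. Convex combinations of selections are selections, so its free homotopy class depends only on the constraints and on $A$.

**Theorem 2.8.** *Under these hypotheses, if $\sigma|_{\partial D}$ is not contractible in $E_A$, then every convex game has an equilibrium in $A$.*

*Proof.* Suppose first that the costs are strictly convex in the players' own variables. By Berge's theorem, the best responses are continuous selections $f$ and $\varphi$. If $\sigma(y)\notin E_A$, then $(f(y),y)$ lies in $A$ and $\varphi(f(y))=y$, so this point is an equilibrium. If there were no such $y$, then $\sigma$ would map all of $D$ into $E_A$, and the loop would be contractible.

In general, add $\delta|x|^2$ to $u_1$ and $\delta|y|^2$ to $u_2$. The perturbed games have equilibria in the compact set $A$. Since $X^1$ and $X^2$ are continuous, every cluster point as $\delta\to0$ is an equilibrium of the original game. □

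For ball systems, the loop can be identified and the converse holds.

**Theorem 2.9.** *Let $(p,q)$ be admissible, $K\ge K_0$, and $S\subset\{1,\dots,r\}$. The following are equivalent.*

1. *Every convex game on (3) has an equilibrium in $C_S$.*
2. *The loop $p|_{\partial D}$ is not contractible in $\mathbb R^k\setminus Z_S$.*

*If they fail, there is a polynomial map $\tilde f$ such that the game with costs $|x-\tilde f(y)|^2$ and $|y-q(x)|^2$ has no equilibrium in $C_S$. In particular, (3) is solvable if and only if $p|_{\partial D}$ is not contractible in $\mathbb R^k\setminus Z$.*

*Proof.* Assume statement 2. The hypotheses preceding Theorem 2.8 hold with $A=C_S$, because the strategy sets are balls with continuous centres and radii. Put $\kappa(s)=\min\{1,\,2-s/2\}$ for $0\le s\le4$. For $|v|\le2$, define

$$
\Lambda(x,v)=\begin{cases}\Theta\big(z,\ \eta-\kappa(|\eta|)v\big),& x=\Theta(z,\eta)\in T,\\ x,& x\notin T.\end{cases}
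$$

This is well defined because $|\eta|+2\kappa(|\eta|)\le4$, and it is continuous because $\kappa(4)=0$. The equation $\eta=\kappa(|\eta|)v$ forces $|\eta|\le2$, and hence $\eta=v$. Therefore

$$
\Lambda(x,v)\in Z_S\iff x\in T_S\ \text{ and }\ q(x)=v. \tag{6}
$$

For $(x,y,y')\in E_{C_S}$, the vector $y+q(x)-y'$ has norm at most $2$. Put

$$
\Psi(x,y,y')=\Lambda\big(x,\ y+q(x)-y'\big).
$$

If this point were in $Z_S$, then (6) would give $x\in T_S$ and $y'=y$. Then $(x,y)\in C_S$, contrary to the definition of $E_{C_S}$. So $\Psi$ maps $E_{C_S}$ into $\mathbb R^k\setminus Z_S$.

For $y\in\partial D$ we have $X^1(y)=\{p(y)\}$ and $p(y)\notin T$. Hence $\Psi\circ\sigma=p$ on $\partial D$. It follows that $\sigma|_{\partial D}$ is not contractible, and Theorem 2.8 gives statement 1.

Now assume that statement 2 fails. By (4), the restriction of $p$ to $\{|y|=r_0\}$ is also contractible in $\mathbb R^k\setminus Z_S$. Extend it to a continuous map $f:\{|y|\le r_0\}\to\mathbb R^k\setminus Z_S$. Move the values in $T_S$ to its boundary by $\Theta(z,\eta)\mapsto\Theta(z,4\eta/|\eta|)$. Then project the values outside $\{|x|\le\rho\}$ radially onto that ball. Neither step changes the boundary values. Finally, put $f=p$ for $r_0\le|y|\le1$.

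For $|y|\le r_0$ we have

$$
|f(y)-p(y)|^2\le4\rho^2\le K(1-|y|^2).
$$

So $f$ is a continuous selection of $X^1$ on $D$. Its image has a positive distance $\delta$ from the compact set $\{x\in T_S:|q(x)|\le1\}$. (If $S$ is empty, take $\delta=1$.) Choose a polynomial map $\tilde f$ with $|\tilde f-f|<\delta$ on $D$.

Let $(x,y)$ be an equilibrium for the stated costs. Then $y=q(x)$, so $|q(x)|\le1$. Also, $x$ is the projection of $\tilde f(y)$ onto $X^1(y)$. That projection is nonexpansive and fixes $f(y)$, so $|x-f(y)|<\delta$. Hence $x\notin T_S$. □

An index is additive, so it treats the components of $C$ separately. The next theorem shows that, in games, the components can interact in every pattern that monotonicity allows.

**Theorem 2.10.** *Let $r\ge1$, and let $\Delta$ be a nonempty family of subsets of $\{1,\dots,r\}$ that is closed under taking subsets. There is a ball system with $k=2$ that satisfies Assumption 1, whose feasible set has exactly the components $C_1,\dots,C_r$, and such that*

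$$
\text{some convex game has no equilibrium in } C_S\iff S\in\Delta .
$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and put $q(x)=c\prod_{j=1}^r(x-j)$. For large $c$, condition (B1) holds, and $T$ is a small neighbourhood of $Z=\{1,\dots,r\}$. The group $\pi_1(\mathbb C\setminus Z)$ is free on standard loops $a_1,\dots,a_r$. Passing to $\pi_1(\mathbb C\setminus Z_S)$ sets $a_j=1$ for $j\notin S$.

We use a picture-hanging word, as in [6]. For each minimal set $J=\{j_1<\dots<j_s\}$ not in $\Delta$, put

$$
w_J=[\cdots[[a_{j_1},a_{j_2}],a_{j_3}],\dots,a_{j_s}],
$$

with $w_J=a_{j_1}$ if $s=1$. By induction $w_J\ne1$, and $w_J$ becomes trivial when any one of its letters is set to $1$. Let $w$ be the product of all the $w_J$.

If $S\in\Delta$, then no $J$ is contained in $S$, so $w$ is trivial in $\pi_1(\mathbb C\setminus Z_S)$. If $S\notin\Delta$, then $S$ contains some minimal set $J$. Setting all letters outside $J$ to $1$ reduces $w$ to $w_J\neq1$, so $w$ is nontrivial in $\pi_1(\mathbb C\setminus Z_S)$.

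Choose a polynomial map $p$ whose restriction to $\partial D$ represents $w$. Take $c$ large enough for (B2), and then take $K$ large. Lemma 2.7 and Theorem 2.9 give the result. □

**Corollary 2.11.** *For each $r\ge2$, there is a solvable system satisfying Assumption 1, with two players, two variables per player and $r$ feasible components, that has the following properties.*

1. *Every component has index $0$.*
2. *For some smooth map $F:\mathbb R^4\to\mathbb R^4$, the quasi-variational inequality defined by $X$ and $F$ has no solution.*
3. *For every starting point in $C$, there is a convex game with polynomial costs such that no connected subset of $C$ contains both the starting point and an equilibrium. In particular, the homotopies of [8, 20] fail on that game from that start.*
4. *There is a segment of convex games, all of which have equilibria, along which no connected set of equilibria joins the two end games.*

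*Proof.* Let $\Delta$ consist of all proper subsets of $\{1,\dots,r\}$. The resulting system is solvable. By Theorem 2.9, for each $j$ there is a strictly convex polynomial game $u^{(j)}$ whose equilibria all lie in $C_j$.

Fix $j$ and take $l\ne j$. The best responses of $u^{(l)}$ form a selection with no fixed point in $C_j$, which proves statement 1. For statement 2, let $F$ agree near each $C_j$ with the vector of partial gradients of such a game $u^{(l)}$. A solution in $C_j$ would be an equilibrium of $u^{(l)}$, which is impossible. For statement 3, apply $u^{(l)}$ to a start in $C_j$, and recall from (2) that the homotopy paths stay in $C$. For statement 4, use the segment from $u^{(1)}$ to $u^{(2)}$. □

We come to the main result.

**Theorem 2.12.** *There are a fixed rational polynomial map $q:\mathbb R^4\to\mathbb R^2$ and an algorithm with the following property. Given a word $w$ in the generators of $\Gamma$, the algorithm outputs a rational polynomial map $p$ and an integer $K$ such that:*

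1. *system (3) satisfies Assumption 1, and $C$ is connected and has index $0$;*
2. *system (3) is solvable if and only if $w\ne1$ in $\Gamma$.*

*Consequently, solvability is undecidable for these systems. The set of all solvable systems with rational polynomial data that satisfy Assumption 1 is $\Pi^0_1$-complete.*

*Proof.* By Lemmas 2.2, 2.5 and 2.6, there is a rational polynomial map $Q$ whose zero set $Z$ is a connected surface with $\pi_1(\mathbb R^4\setminus Z)\cong G$. Fix closed polygons in $\mathbb R^4\setminus Z$, with rational vertices and a common base point, that represent $t,a_1,\dots,a_d$. Fix an integer $c$ so large that $q=cQ$ satisfies (B1) and $T$ misses these polygons. Fix a rational $\delta>0$ smaller than their distance from $T$. These finitely many data do not depend on $w$ and are built into the algorithm.

Given $w$, concatenate the polygons into a loop $\ell_w:\partial D\to\mathbb R^4$ representing $[t,w(a)]$. We parametrize it semialgebraically, by a rational piecewise linear map on the boundary of a square composed with radial projection. The algorithm then performs three searches, each test being decidable by Lemma 2.3.

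- It enumerates rational polynomial maps $p$ until $|p-\ell_w|<\delta$ on $\partial D$. This stops by the Weierstrass theorem. The pair $(p,q)$ is admissible, and $p|_{\partial D}$ is homotopic to $\ell_w$ in $\mathbb R^4\setminus Z$.
- It enumerates rational $r_0$ and $\rho$ until (4) holds. This stops by compactness.
- It enumerates integers $K\ge K_0$ until $C$ is connected. This stops by Lemma 2.7.

The loop $\ell_w$ is a commutator, so $q\circ\ell_w$ has winding number $0$. Lemma 2.7 now gives statement 1. By Theorem 2.9, the system is solvable if and only if $[t,w(a)]\ne1$ in $G$. By Lemma 2.5, this is equivalent to $w\ne1$ in $\Gamma$.

By Lemma 2.1, the complement of the halting problem therefore reduces to solvability. On the other hand, Assumption 1 is decidable for rational polynomial data, by Lemma 2.3. Unsolvability is recursively enumerable: list all rational polynomial costs, and test each for convexity and for the absence of an equilibrium. By Lemma 2.4, this search stops exactly on the unsolvable systems. □

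**Corollary 2.13.** *Consider the systems produced in Theorem 2.12.*

1. *No sufficient condition for solvability that can be verified by an algorithm, even one that stops only when the condition holds, covers all the solvable ones.*
2. *Every unsolvable one has a convex game with polynomial costs and no equilibrium, but the least degree of such costs has no computable bound in terms of the system.*

*Proof.* A condition as in statement 1 would make the words $w\ne1$ recursively enumerable, and hence the word problem of $\Gamma$ decidable. For statement 2, note that the existence of convex polynomial costs of bounded degree with no equilibrium is a first-order sentence. A computable bound would therefore decide solvability, by Lemma 2.3. □

## 3. Examples

The following examples are verified by hand, and no numerical computation is used.

**Example 3.1.** Consider the game

$$
\begin{aligned}
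&\min_{x_1}\ -x_1\quad\text{s.t.}\quad(x_1-x_2)^2\le1,\\
&\min_{x_2}\ -x_2\quad\text{s.t.}\quad(x_2-x_1-x_1^2)^2\le1 .
\end{aligned}
$$

The origin is strictly feasible, and the active gradients do not vanish. On $C$ we have $x_1^2\le2$, so $C$ is bounded. Thus all hypotheses of [8, Theorem 2.8] hold. An equilibrium would satisfy $x_1=x_2+1$ and $x_2=x_1+x_1^2+1$, and hence $x_1^2+2=0$. So there is no equilibrium.

The gap is in the proof of [8, Lemma 2.7]. It treats a player's starting strategy as strictly feasible against the rivals' limiting strategies. That strategy is only known to be strictly feasible against their starting strategies.

**Example 3.2.** Let $k=2$ and use complex notation. In (3), take

$$
q(x)=c\,(x^2-1),\qquad p(y)=2\operatorname{Re}y^2+\mathrm i\,(\operatorname{Im}y^3-\operatorname{Re}y^3),
$$

with $c$ large and then $K$ large. The boundary loop is $2\cos2\theta+\mathrm i(\sin3\theta-\cos3\theta)$. It crosses the upward vertical rays from $1$ and $-1$ exactly four times, as listed in Table 1.

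Table 1: The crossings in Example 3.2

| $\theta$ | $\pi/6$ | $\pi/3$ | $5\pi/6$ | $5\pi/3$ |
|---|---|---|---|---|
| ray from | $1$ | $-1$ | $1$ | $-1$ |
| direction | left | left | right | right |
| letter | $a$ | $b$ | $a^{-1}$ | $b^{-1}$ |

The loop represents $aba^{-1}b^{-1}$. By Theorem 2.9, every convex game has an equilibrium, while each of the two components of $C$ is free of equilibria for some game.

If $p$ is replaced by the constant $3$, the feasible set has the same homotopy type and the same indices, but the system is not solvable.

**Example 3.3.** Let $k=3$, and apply Lemma 2.6 to a trefoil knot. Its group is $\langle z,z_0\mid z_0zz_0=zz_0z\rangle$. Let $p|_{\partial D}$ represent $z_0z^{-1}$, and take $c$ and then $K$ large. This element is nontrivial by (5). It is null-homologous because $z_0$ and $z$ are conjugate. We obtain a solvable system in five variables whose feasible set is connected and has index $0$.

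**Example 3.4.** Starting from a system of Theorem 2.12, add any number of new variables, for the existing players or for new ones. Fix each new variable at $0$ by an equality constraint of its owner. This preserves Assumption 1, and the new system is solvable exactly when the old one is. Hence, with private affine equality constraints allowed, solvability is undecidable for every fixed $N\ge2$ and all fixed dimensions with $n_1\ge4$ and $n_2\ge2$.

## 4. Conclusion

We have studied which constraint systems satisfying Assumption 1 guarantee a generalized Nash equilibrium for all convex costs. For ball systems, the answer is the noncontractibility of one loop, which can hold when every index vanishes. Already with two variables per player, a system can be solvable although no feasible path from a fixed start solves all its games. With four and two variables, solvability is undecidable.

Our constructions need a player whose rivals have exactly two free variables. We make no claim about other configurations, or about shared or linear constraints. We also leave open whether solvability is decidable for general two-player systems with $(n_1,n_2)=(2,2)$ or $(3,2)$.
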